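# Dimension-Free Astuteness of SHAP under Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainer is astute if nearby inputs usually receive nearby explanations. Khan et al. (2024) relate the astuteness of SHAP to a probabilistic Lipschitz constant of the predictor, losing a factor $2d^{1/p}$ for $d$ features in the $p$-norm. We determine this relation in high dimension, up to absolute constants, for every $p$. Suppose that, for each feature mask separately, the predictor is $L(\beta)$-Lipschitz with probability $1-\beta$. For $p\ge2$ we prove that SHAP is $4\bar L(\eta)$-Lipschitz with probability $1-\eta$, where $\bar L(\eta)=\int_0^1L(\eta s)\log(1/s)\,ds$. Neither the constant nor the probability depends on $d$. For every function $L$ and every $\eta$, the bound is optimal within a factor of four. For $p<2$ the correct growth is $d^{1/p-1/2}$, and we find its coefficient within a factor of two, and exactly for deterministically Lipschitz predictors.

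## 1 INTRODUCTION

Feature attributions are used to audit predictors that are too complex to inspect directly. Such an audit is hard to trust if two almost identical inputs are explained in very different ways. It is therefore natural to ask how much of a predictor's smoothness its explanations inherit.

Khan et al. (2024) pose this question in probabilistic form, since a neural network can be smooth on most pairs of nearby inputs and still have a very large global Lipschitz constant. Their main theorem asserts that a probabilistic Lipschitz constant $L_0$ for the predictor gives the constant $2d^{1/p}L_0$ for SHAP.

The dimension enters this problem twice. First, bounding the attributions one at a time costs $d^{1/p}$. For deterministically Lipschitz predictors and $p=2$, a recent inequality of Karakulev and Singh (2026) removes this cost and gives $\pi L_0$. Second, SHAP evaluates the predictor under $2^d$ masks. Even if each mask rarely violates the Lipschitz condition, almost every pair of inputs may have some mask that does. A union bound then multiplies the failure probability by $2^d$. We remove this second cost and identify the quantity that governs astuteness in its place.

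**Contributions:**

- We prove an astuteness bound for SHAP from a Lipschitz condition on one mask at a time. For $p\ge2$ it is independent of the dimension (Theorem 1).
- We show that this bound is optimal within a factor of four for every Lipschitz profile. This gives a necessary and sufficient condition on the profile for a dimension-free guarantee (Theorem 2).
- For $p<2$ we obtain asymptotic upper and lower bounds that differ by at most a factor of two and coincide in the deterministic case (Theorem 3).

The table compares the constants that SHAP attains with probability $1-\eta$ when $p=2$.

| Assumption | From earlier work | Our upper bound | Our lower bound ($d\to\infty$) |
|---|---|---|---|
| Deterministically $L_0$-Lipschitz | $\pi L_0$ | $2L_0$ | $\sqrt{8/\pi}\,L_0$ |
| Each mask $L(\beta)$-Lipschitz with probability $1-\beta$ | $\pi L(2^{-d}\eta)$, by a union bound | $4\bar L(\eta)-2L(\eta)$ | $\bar L(\eta)$ |

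## 2 RELATED WORKS

**Explainer Robustness.** Alvarez-Melis and Jaakkola (2018) measure robustness by local Lipschitz constants of the explanation. Khan et al. (2024) introduce explainer astuteness and study it for SHAP (Lundberg and Lee, 2017), RISE and single-feature removal. Simpson et al. (2024) apply that framework to further explainers. Lin et al. (2023) treat baseline, marginal and conditional removal for globally Lipschitz models, with the factor $2\sqrt d$ for Shapley values.

**Norms of Shapley Values.** Karakulev and Singh (2026, Eq. (13)) prove that the Shapley vector of a set function $F$ has Euclidean norm at most $\pi\max|F|$. They apply Cauchy–Schwarz inside the integral formula of Owen (1972). This is the closest earlier result we know, and our Lemma 1 is a weighted $p$-norm version of their argument. Banakh and Michno (2026) use the same representation for unate Boolean functions. Karakulev and Singh also obtain a sharp modulus of order $\varepsilon\log(1/\varepsilon)$ for global importance under label errors. Our logarithm concerns a different problem, in which the errors lie on a small set of masks.

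**Probabilistic Tools.** Lemma 2 combines the usual proof of the level-one inequality for Boolean functions (see O'Donnell, 2014) with the inequality of Kearns and Saul (1998). Two further ideas are familiar from risk aggregation (Embrechts et al., 2013): bounding a quantile by a tail average, and approaching that bound by rearranging summands so that their sum is nearly constant.

## 3 EXPLAINER ASTUTENESS

Fix $p\in[1,\infty]$ with conjugate exponent $q$, a radius $r>0$, a distribution $\mathcal D$ on $\mathbb R^d$ and a Borel predictor $f:\mathbb R^d\to\mathbb R$. Let $\mathbb P_r$ be the law of two independent samples $x,x'\sim\mathcal D$ conditioned on $\|x-x'\|_p\le r$. A mask is a vector $z\in\{0,1\}^d$, and $|z|$ counts its ones. We write $\odot$ for the coordinatewise product and set $0/0=0$.

The Shapley vector of $g:\{0,1\}^d\to\mathbb R$ has entries
$$
(\Phi g)_i=\sum_{z:\,z_i=0}\frac{|z|!\,(d-|z|-1)!}{d!}\,[g(z+e_i)-g(z)].
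$$
As in Khan et al., the SHAP explanation $\phi(x)$ is the Shapley vector of $z\mapsto f(x\odot z)$.

**Definition 1** (Explainer astuteness; Khan et al., 2024). For $\lambda\ge0$,
$$
A_{r,\lambda}=\mathbb P_r[R\le\lambda],\qquad R=\frac{\|\phi(x)-\phi(x')\|_p}{\|x-x'\|_p}.
$$

The slope of $f$ under the mask $z$ is the random variable
$$
\rho(z)=\frac{|f(x\odot z)-f(x'\odot z)|}{\|(x-x')\odot z\|_p}.
$$
Probabilistic Lipschitzness (Mangal et al., 2020) is the condition $\mathbb P_r[\rho(\mathbf 1)>L_0]\le\alpha$. We impose it on each mask and record the constant at each failure probability.

**Definition 2** (Lipschitz profile). A nonincreasing function $L:(0,1)\to[0,\infty)$ is a *profile* of $(f,\mathcal D)$ if
$$
\mathbb P_r[\rho(z)>L(\beta)]\le\beta\qquad\text{for every mask }z\text{ and every }\beta\in(0,1).
$$
Its *logarithmic average* is $\bar L(\eta)=\int_0^1L(\eta s)\log(1/s)\,ds$.

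The weight $\log(1/s)$ is the density of a product of two independent uniform variables on $(0,1)$. In particular, $\bar L\ge L$. No assumption is made on how violations under different masks depend on each other. Section 4.3 explains why neither the masks nor the tail of the profile can be omitted.

## 4 THEORETICAL BOUNDS OF ASTUTENESS

We first prove the upper bound and then show how close it is to the worst case. Throughout,
$$
D=d^{\max\{1/p-1/2,\,0\}},
$$
so $D=1$ for $p\ge2$.

### 4.1 Astuteness of SHAP

For $t\in(0,1)$, let $Z_t$ be a mask with independent Bernoulli$(t)$ entries. For $a\in\mathbb R^d$, put
$$
X_t=\langle a,Z_t-t\mathbf 1\rangle,\qquad \sigma_t^2=t(1-t).
$$
The Shapley weights equal $\int_0^1t^{|z|}(1-t)^{d-|z|-1}dt$. Hence $(\Phi g)_i$ is the integral over $t$ of $\mathbb E[g(Z_t)\mid Z_{t,i}=1]-\mathbb E[g(Z_t)\mid Z_{t,i}=0]$. This is Owen's formula, which we write as
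$$
\langle a,\Phi g\rangle=\int_0^1\mathbb E[g(Z_t)X_t]\,\frac{dt}{\sigma_t^2}.\tag{1}
$$

We need two lemmas, both proved in Appendix A. The first handles masks that obey a Lipschitz bound, and the second handles the rare masks that do not.

**Lemma 1.** *If $\|\delta\|_p=1$ and $\|a\|_q\le1$, then*
$$
I(a,\delta):=\int_0^1\mathbb E\big[\|\delta\odot Z_t\|_p\,|X_t|\big]\frac{dt}{\sigma_t^2}\le2D.
$$

**Lemma 2.** *There is a measurable function $\kappa:(0,1)\times[0,1]\to[0,\infty)$, independent of $d$, with the following properties. If $a$ is a random vector independent of $Z_t$ with $\|a\|_2\le1$, then every event $F$ of probability at most $b$ satisfies $\mathbb E[\mathbf 1_F|X_t|]\le\kappa(t,b)$. Moreover,*
$$
\int_0^1\kappa(t,b)\,\frac{dt}{\sigma_t^2}\le4b\log\frac eb=4\int_0^b\log\frac1s\,ds.
$$

**Theorem 1** (Astuteness of SHAP). *Let $(f,\mathcal D)$ have profile $L$, and let $\eta\in(0,1)$ with $\bar L(\eta)<\infty$. Then $A_{r,\lambda}\ge1-\eta$ for*
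$$
\lambda=D\,\big(4\bar L(\eta)-2L(\eta)\big).
$$

*Proof.* Let $\lambda\ge0$ be any number for which the event $\{R>\lambda\}$ has $\mathbb P_r$-probability greater than $\eta$. We show that $\lambda$ is strictly less than the stated value.

Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation conditional on this event, with $Z_t$ drawn independently of $(x,x')$. On the event we have $x\ne x'$, so we may set
$$
\delta=\frac{x-x'}{\|x-x'\|_p},\qquad g(z)=\frac{f(x\odot z)-f(x'\odot z)}{\|x-x'\|_p}.
$$
By linearity, $R=\|\Phi g\|_p$. Choose a measurable $a=a(x,x')$ with $\|a\|_q\le1$ and $\langle a,\Phi g\rangle=R$. Comparison of norms gives $\|a\|_2\le D$.

Since $|g(z)|=\rho(z)\|\delta\odot z\|_p$ and $\|\delta\odot z\|_p\le1$,
$$
|g(z)|\le L(\eta)\,\|\delta\odot z\|_p+\int_{L(\eta)}^\infty\mathbf 1\{\rho(z)>\ell\}\,d\ell.
$$
Insert this in (1) and apply Tonelli's theorem:
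$$
\mathbb E^*R\le L(\eta)\,\mathbb E^*I(a,\delta)+\int_{L(\eta)}^\infty\!\int_0^1\mathbb E^*\big[\mathbf 1\{\rho(Z_t)>\ell\}\,|X_t|\big]\frac{dt}{\sigma_t^2}\,d\ell.\tag{2}
$$

Let $b(\ell)$ be the length of the interval $\{s\in(0,1):L(\eta s)>\ell\}$. If $b(\ell)<s<1$, then $L(\eta s)\le\ell$, so $\mathbb P_r[\rho(z)>\ell]\le\eta s$ for every $z$. Conditioning multiplies probabilities by at most $1/\eta$. Averaging over the mask and letting $s\downarrow b(\ell)$ gives
$$
\mathbb P^*[\rho(Z_t)>\ell]\le b(\ell).\tag{3}
$$
This also holds trivially when $b(\ell)=1$.

Under $\mathbb P^*$, the vector $a/D$ is independent of $Z_t$ and has Euclidean norm at most one. By (3) and Lemma 2, the double integral in (2) is at most
$$
\begin{aligned}
4D\int_{L(\eta)}^\infty\!\int_0^{b(\ell)}\log\frac1s\,ds\,d\ell
&=4D\int_0^1\big(L(\eta s)-L(\eta)\big)\log\frac1s\,ds\\
&=4D\big(\bar L(\eta)-L(\eta)\big).
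\end{aligned}
$$
Lemma 1 bounds the first term of (2) by $2DL(\eta)$. Therefore $\lambda<\mathbb E^*R\le D(4\bar L(\eta)-2L(\eta))$. ∎

For example, let $p\ge2$ and suppose that the slopes have exponential tails, $L(\beta)=L_0+c\log(1/\beta)$. Theorem 1 gives $\lambda=2L(\eta)+8c$, whereas a union bound over masks adds a term of order $cd$.

**Corollary 1.** *If $\mathbb P_r[\rho(z)\le L_0\text{ for all }z]\ge1-\beta$, then $A_{r,2DL_0}\ge1-\beta$. In particular, if $f$ is $L_0$-Lipschitz on all pairs of points at distance at most $r$, then $A_{r,2DL_0}=1$.*

*Proof.* When all slopes are at most $L_0$, (1) and Lemma 1 give $R\le2DL_0$. For the second claim, note that masking does not increase distances. ∎

**Corollary 2.** *Suppose that, for each mask, $\rho(z)\le K$ almost surely and $\mathbb P_r[\rho(z)>L_0]\le\beta$, where $L_0\le K$. For $0<\beta\le\eta<1$, we have $A_{r,\lambda}\ge1-\eta$ with*
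$$
\lambda=D\Big(2L_0+4(K-L_0)\frac\beta\eta\log\frac{e\eta}\beta\Big).
$$

*Proof.* Apply Theorem 1 to the profile equal to $K$ on $(0,\beta)$ and to $L_0$ on $[\beta,1)$. ∎

### 4.2 Optimality of the Bounds

Let $\lambda^*_{p,d}(L,\eta)$ be the infimum of the $\lambda$ for which $A_{r,\lambda}\ge1-\eta$ holds for every $(f,\mathcal D)$ on $\mathbb R^d$ with profile $L$.

A *scenario* is a pair $(\delta,g)$, where $\delta\in[0,1]^d$ has $\|\delta\|_p=1$ and $g$ is a real function on masks that vanishes whenever $\delta\odot z=0$. The next lemma, proved in Appendix A, realizes any finite mixture of scenarios.

**Lemma 3.** *Let $(\delta_j,g_j)$ be finitely many scenarios with probabilities $w_j$, and suppose $|g_j(z)|\le K\|\delta_j\odot z\|_p$ for all $j$ and $z$. There are a distribution $\mathcal D$, a globally $K$-Lipschitz $f$, and disjoint events of $\mathbb P_r$-probabilities $w_j$ on which*
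$$
R=\|\Phi g_j\|_p,\qquad \rho(z)=\frac{|g_j(z)|}{\|\delta_j\odot z\|_p}\quad\text{for all }z.
$$

**Theorem 2** (Optimality for $p\ge2$). *For every $p\in[2,\infty]$, every nonincreasing $L:(0,1)\to[0,\infty)$ and every $\eta\in(0,1)$,*
$$
\bar L(\eta)\le\liminf_{d\to\infty}\lambda^*_{p,d}(L,\eta)\le\sup_d\lambda^*_{p,d}(L,\eta)\le4\bar L(\eta).
$$
*In particular, a profile yields a dimension-free guarantee if and only if $\int_0^1L(s)\log(1/s)\,ds<\infty$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, fix $\eta'\in(\eta,1)$ and put $n=\lfloor\sqrt d\rfloor$. Let $u(k)\in\{1,\dots,n\}$ be the residue of $k$ modulo $n$. For $1\le i\le d$ and $1\le m\le n$, give probability $\eta'/(dn)$ to the scenario with $\delta=e_i$ and
$$
g_{i,m}(z)=
\begin{cases}
L\Big(\eta'\,\dfrac{|z|}d\,\dfrac{u(|z|+m)}n\Big)&\text{if }z_i=1,\\[4pt]
0&\text{if }z_i=0.
\end{cases}
$$
Give the remaining probability to a scenario with $g=0$, and apply Lemma 3.

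We first check the profile. Fix a mask with $|z|=k\ge1$ and put $h=\eta'k/(dn)$. For each $u\in\{1,\dots,n\}$, the scenarios with $z_i=1$ and $u(k+m)=u$ have total probability $h$ and slope $L(hu)$. All other scenarios have slope zero. Since $L(hu)>L(\beta)$ forces $hu<\beta$,
$$
\mathbb P_r[\rho(z)>L(\beta)]\le h\cdot\#\{u\ge1:hu<\beta\}\le\beta.
$$

We now bound $R$ from below. The Shapley weights of each coalition size sum to $1/d$, so in scenario $(i,m)$,
$$
R\ge(\Phi g_{i,m})_i=\frac1d\sum_{k=1}^dL\Big(\eta'\,\frac kd\,\frac{u(k+m)}n\Big).
$$
Split $\{1,\dots,n^2\}$ into $n$ consecutive blocks of length $n$. In block $j$ we have $k/d\le j/n$, and $u(k+m)$ takes each of its values once. Hence
$$
R\ge V_d:=\frac1d\sum_{j=1}^n\sum_{u=1}^nL\Big(\eta'\,\frac jn\,\frac un\Big).
$$
This holds with probability at least $\eta'>\eta$, so $\lambda^*_{p,d}(L,\eta)\ge V_d$.

A monotone function has only countably many discontinuities, and $n^2/d\to1$. Fatou's lemma therefore gives
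$$
\liminf_{d\to\infty} V_d\ge\int_0^1\!\!\int_0^1L(\eta'st)\,ds\,dt=\bar L(\eta').
$$
Let $\eta'\downarrow\eta$ and apply Fatou's lemma again. The final assertion follows by substituting $s/\eta$ for $s$ in the definition of $\bar L(\eta)$. ∎

Thus the term $(\beta/\eta)\log(e\eta/\beta)$ in Corollary 2 has the right order for $p\ge2$, including the logarithm.

For $p<2$, the leading term involves a Gaussian average of the profile. Let $G$ be standard normal, let $Q(y)=\mathbb P[|G|\ge y]$ for $y\geq 0$, and set
$$
\tilde L(\eta)=\int_0^1L(\eta s)\,Q^{-1}(s)\,ds,\qquad B_p=\int_0^1\frac{t^{1/p}}{\sigma_t}\,dt.
$$

**Theorem 3** (Optimality for $p<2$). *Let $1\le p<2$ and $\bar L(\eta)<\infty$. Then*
$$
\begin{aligned}
B_p\tilde L(\eta)&\le\liminf_{d\to\infty}\frac{\lambda^*_{p,d}(L,\eta)}{d^{1/p-1/2}}\le\limsup_{d\to\infty}\frac{\lambda^*_{p,d}(L,\eta)}{d^{1/p-1/2}}\\
&\le\pi\tilde L(\eta)-(\pi-B_p)\sqrt{2/\pi}\,L(\eta).
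\end{aligned}
$$
*The lower bound also holds for $p=2$. For a constant profile $L_0$, the predictors giving the lower bound are globally $L_0$-Lipschitz.*

The proof is in Appendix A. Since $B_p\ge B_1=\pi/2$, the two bounds differ by at most a factor of two. For a constant profile, $\tilde L=\sqrt{2/\pi}\,L_0$ and the bounds agree:
$$
\lambda^*_{p,d}=\Big(\frac{\sqrt2\,\Gamma(1/p+1/2)}{\Gamma(1/p+1)}+o(1)\Big)\,d^{1/p-1/2}L_0\qquad(1\le p<2).
$$

For $p=2$, the factor $2$ in Corollary 1 cannot be lowered below $\sqrt{8/\pi}\approx1.596$. For $p=\infty$, it is the best dimension-free factor. To see this, take $\delta=\mathbf 1$, $g(0)=0$, and $g(z)=(2z_1-1)L_0$ for $z\ne0$. Then $(\Phi g)_1=(2-1/d)L_0$.

### 4.3 Connecting Astuteness and Probabilistic Lipschitzness

**Why masks are needed.** Let $\mathcal D$ be uniform on $[1,2]^2$ and let $f(x)=Kx_1\max\{1-x_2,0\}$. This predictor vanishes on the data, so it is probabilistically Lipschitz with $L_0=\alpha=0$. Yet $\phi(x)=(Kx_1/2,-Kx_1/2)$, and $A_{r,\lambda}\to0$ as $K\to\infty$ for every fixed $\lambda$.

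Unmasked information does suffice if, for every $z$, the law of $x\odot z$ is at most $c\,\mathcal D$. Masking does not increase distances, so in that case $\mathbb P_r[\rho(z)>\ell]\le c^2\,\mathbb P_r[\rho(\mathbf 1)>\ell]$.

**Why the tail is needed.** The proof of Theorem 1 in Khan et al. applies a probability bound for a fixed mask to a maximizing mask, which depends on $(x,x')$. That step is valid under the simultaneous hypothesis of Corollary 1, where we improve their $2d^{1/p}L_0$ to $2DL_0$.

It is not valid under a single bound for each mask. Apply Theorem 2 to the profile equal to $K$ on $(0,\beta)$ and to zero elsewhere. Each mask is then $0$-Lipschitz with probability at least $1-\beta$. However, for any $\lambda$ and any $\eta<1$, taking $K$ and $d$ large gives an example with $A_{r,\lambda}<1-\eta$.

**Other removal rules.** Theorem 1 and its corollaries hold, with the same proofs, if $f(x\odot z)$ is replaced in $\phi$ and $\rho$ by any value function that depends on $x$ only through the retained features. This covers marginal and conditional SHAP. In particular, the Shapley factor $2\sqrt d$ in Theorem 1 of Lin et al. (2023) can be replaced by $2$.

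**Other explainers.** The factor $d^{1/p}$ is unavoidable for the other two explainers studied by Khan et al. For single-feature removal, the construction in Lemma 3 with $g=L_0\mathbf 1\{z=\mathbf 1\}$ changes every attribution by $L_0\|x-x'\|_p$. For RISE with Bernoulli$(t)$ masks, the predictor $f(x)=L_0x_1$ changes every attribution by at least $tL_0|x_1-x_1'|$.

## 5 CONCLUSION AND LIMITATIONS

For $p\ge2$, the worst-case astuteness of SHAP over all dimensions is determined, within a factor of four, by a logarithmic average of the predictor's probabilistic Lipschitz constants. For $p<2$, it is determined asymptotically by $d^{1/p-1/2}$ times a Gaussian average.

We have not found the best absolute constant in Theorem 2. The best deterministic Euclidean factor also remains open, between $\sqrt{8/\pi}$ and $2$. Our results concern exact Shapley values and do not include the error of sampling-based estimators. The lower bounds are worst-case constructions, and we report no experiments. An empirical study would not need to enumerate masks, because (3) uses the profile only on average over $Z_t$.

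## A DETAILED PROOFS

### A.1 Lemma 1

Put $N_t=\|\delta\odot Z_t\|_p\in[0,1]$. For finite $p$ we have $\mathbb EN_t^p=t$.

If $p\le2$, then $\mathbb EN_t^2\le t$ and $\mathbb EX_t^2=\sigma_t^2\|a\|_2^2\le\sigma_t^2D^2$. By Cauchy–Schwarz,
$$
I(a,\delta)\le D\int_0^1(1-t)^{-1/2}\,dt=2D.
$$

Now let $p>2$. The linear map $a\mapsto X_t$ has norm at most $2\sigma_t^2$ from $\ell_1$ to $L^1$, and norm $\sigma_t$ from $\ell_2$ to $L^2$. Both statements hold over the complex scalars. Riesz–Thorin interpolation with parameter $2/p$ gives
$$
\|X_t\|_{L^q}\le2^{1-2/p}(\sigma_t^2)^{1-1/p}.
$$
By Hölder's inequality,
$$
I(a,\delta)\le2^{1-2/p}\int_0^1(1-t)^{-1/p}\,dt=\frac{2\cdot4^{-1/p}}{1-1/p}\le2.
$$
The last step uses $4^{-u}\le1-u$ on $[0,1/2]$, which follows from convexity and equality at the endpoints. ∎

### A.2 Lemma 2

Let $s=|\log(t/(1-t))|$ and
$$
v(s)=\frac{1-2t}{\log((1-t)/t)}=\frac{\tanh(s/2)}s\le\min\Big\{\frac12,\frac1s\Big\},
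$$
with $v(0)=1/2$. The Kearns–Saul inequality (see Berend and Kontorovich, 2013, for a proof) states that a Bernoulli$(t)$ variable $\xi$ satisfies
$$
\mathbb Ee^{\theta(\xi-t)}\le e^{v(s)\theta^2/4}\qquad\text{for all }\theta\in\mathbb R.
$$
Conditioning on $a$ and multiplying over coordinates gives $\mathbb Ee^{\theta|X_t|}\le2e^{v(s)\theta^2/4}$.

If $\mathbb P[F]=b'>0$, Jensen's inequality conditional on $F$ yields
$$
\mathbb E\big[|X_t|\,\big|\,F\big]\le\inf_{\theta>0}\frac{\log(2/b')+v(s)\theta^2/4}\theta=\sqrt{v(s)\log(2/b')}.
$$
The function $b\sqrt{\log(2/b)}$ is increasing on $(0,1]$. Also, Cauchy–Schwarz gives $\mathbb E[\mathbf 1_F|X_t|]\le\sqrt b\,\sigma_t\le\sqrt b\,e^{-s/2}$. We may therefore take $\kappa(t,0)=0$ and
$$
\kappa(t,b)=\min\Big\{b\sqrt{v(s)\log(2/b)},\ \sqrt b\,e^{-s/2}\Big\}.
$$

On each half of $(0,1)$ we have $|ds|=dt/\sigma_t^2$. Put $m=\log(1/b)$, and use the first bound for $s\le m$ and the second for $s>m$:
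$$
\int_0^1\kappa(t,b)\frac{dt}{\sigma_t^2}\le2bH+4b,\qquad H=\sqrt{m+\log2}\int_0^m\sqrt{v(s)}\,ds.
$$
If $m\le2$, then $H\le\sqrt3\,m/\sqrt2\le2m$. If $m>2$, then
$$
H\le\big(\sqrt m+1/\sqrt2\big)\big(2\sqrt m-\sqrt2\big)=2m-1.
$$
In both cases the integral is at most $4b(m+1)=4b\log(e/b)$. ∎

### A.3 Lemma 3

Number the scenarios from $j=1$, and let $x_j(s)=3rj\mathbf 1+s\delta_j$ for $s\in[0,r]$. To sample from $\mathcal D$, choose $j$ with probability proportional to $\sqrt{w_j}$, choose $s$ uniformly, and return $x_j(s)$. Two samples are within distance $r$ exactly when they have the same index. Under $\mathbb P_r$, that index is $j$ with probability $w_j$.

Define $f(x_j(s)\odot z)=s\,g_j(z)$. On each piece $\{x_j(s)\odot z:s\in[0,r]\}$, the assumed bound on $g_j(z)$ makes $f$ well defined and $K$-Lipschitz. All pieces with $z=0$ equal the origin, where $f=0$. Any other two pieces with different $(j,z)$ are separated by at least $2r$ in some coordinate. Since $|f|\le Kr$, the function is $K$-Lipschitz on the union of the pieces.

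A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend $f$ to $\mathbb R^d$ in this way.

For $x=x_j(s)$ and $x'=x_j(s')$, we have
$$
x-x'=(s-s')\delta_j,\qquad f(x\odot z)-f(x'\odot z)=(s-s')g_j(z).
$$
Since $s\ne s'$ almost surely, the formulas for $R$ and $\rho$ follow. ∎

### A.4 Theorem 3

**Upper bound.** By the proof of Theorem 1, $\lambda^*_{p,d}$ is at most any bound on the right side of (2) that depends only on $p,d,L,\eta$. We sharpen the estimates of both terms, using $D\to\infty$.

For $\|a\|_q\le1$, the variable $Y_t=X_t/(D\sigma_t)$ has variance at most one. It is a sum of independent centered terms, each bounded by $1/(D\sigma_t)$. Define
$$
M_d(t,y)=\max_{\|a\|_q\le1}\mathbb E(|Y_t|-y)_+.
$$
For fixed $t\in(0,1)$ and $y\ge0$,
$$
\limsup_{d\to\infty}M_d(t,y)\le\mathbb E(|G|-y)_+.\tag{4}
$$
Indeed, take maximizing vectors along a subsequence attaining the upper limit, and pass to a further subsequence on which the variance converges to some $\tau^2\le1$. Lindeberg's central limit theorem gives $Y_t\Rightarrow\tau G$, and the variance bound gives uniform integrability. This proves (4).

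For the first term of (2), put $W=\sum_i|\delta_i|^pZ_{t,i}$. Concavity gives $W^{1/p}\le t^{1/p}(1-1/p+W/(pt))$. Forcing one coordinate of $Z_t$ to equal one changes $Y_t$ by at most $1/(D\sigma_t)$, so
$$
\mathbb E[W|Y_t|]=t\sum_i|\delta_i|^p\,\mathbb E\big[|Y_t|\,\big|\,Z_{t,i}=1\big]\le t\Big(M_d(t,0)+\frac1{D\sigma_t}\Big).
$$
Consequently,
$$
\mathbb E[W^{1/p}|Y_t|]\le\min\Big\{1,\ t^{1/p}\Big(M_d(t,0)+\frac1{D\sigma_t}\Big)\Big\}.
$$
Since $\int_0^1dt/\sigma_t=\pi$, the reverse Fatou lemma and (4) give
$$
\limsup_{d\to\infty}\ \sup_{a,\delta}\frac{I(a,\delta)}D\le\sqrt{2/\pi}\,B_p.\tag{5}
$$

For the second term, let $a$ be random and independent of $Z_t$. Let $F$ have probability at most $b>0$, and set $y=Q^{-1}(b)$. From $|Y_t|\le y+(|Y_t|-y)_+$ and Lemma 2,
$$
\frac{\mathbb E[\mathbf 1_F|X_t|]}{D\sigma_t^2}\le\min\Big\{\frac{\kappa(t,b)}{\sigma_t^2},\ \frac{by+M_d(t,y)}{\sigma_t}\Big\}.
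$$
Take $b=b(\ell)$, as permitted by (3); levels with $b(\ell)=0$ contribute nothing. The first entry of the minimum does not depend on $d$, and it is integrable in $(t,\ell)$ because $\bar L(\eta)<\infty$. By (4), the second entry has upper limit at most $\sigma_t^{-1}\int_0^bQ^{-1}(s)\,ds$. By the reverse Fatou lemma, the second term of (2), divided by $D$, is therefore at most
$$
\pi\int_{L(\eta)}^\infty\!\int_0^{b(\ell)}Q^{-1}(s)\,ds\,d\ell+o(1)=\pi\Big(\tilde L(\eta)-\sqrt{2/\pi}\,L(\eta)\Big)+o(1),
$$
uniformly in $(f,\mathcal D)$. Adding $L(\eta)$ times (5) proves the upper bound.

**Lower bound.** Let $1\le p\le2$ and $\eta'\in(\eta,1)$. Let $a$ have $\lfloor d/2\rfloor$ entries equal to $1$, the same number equal to $-1$, and one zero entry if $d$ is odd. For a mask $z$, let $u(z)\in(0,1]$ be the fraction of masks $z'$ of the same size with $|\langle a,z'\rangle|\ge|\langle a,z\rangle|$. Set
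$$
\delta=d^{-1/p}\mathbf 1,\qquad g(z)=(|z|/d)^{1/p}\operatorname{sgn}\langle a,z\rangle\;L(\eta'u(z)).
$$
Give probability $\eta'/d!$ to each coordinate permutation of this scenario, give the remaining probability to a scenario with $g=0$, and apply Lemma 3. For a constant profile $L_0$, we can take $K=L_0$.

A uniformly permuted mask is uniform among the masks of its size, and for such a mask $\mathbb P[u(z)\le s]\le s$. Thus every fixed mask satisfies
$$
\mathbb P_r[\rho(z)>L(\beta)]\le\eta'\,\mathbb P[\eta'u<\beta]\le\beta.
$$
By symmetry, all the permuted scenarios have $R=\|\Phi g\|_p$. Since their total probability exceeds $\eta$,
$$
\lambda^*_{p,d}\ge\|\Phi g\|_p\ge d^{1/p-1}\langle a,\Phi g\rangle.
$$

The entries of $a$ sum to zero, so $X_t=\langle a,Z_t\rangle$. For $0<k<d$, we have $\int_0^1\mathbb P[|Z_t|=k]\,\sigma_t^{-2}dt=d/(k(d-k))$. Writing $\mathbb E_k$ for the average over masks of size $k$, formula (1) gives
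$$
\frac{\lambda^*_{p,d}}{d^{1/p-1/2}}\ge\frac1d\sum_{k=1}^{d-1}\frac{(k/d)^{1/p}}{\sigma_{k/d}}\ \mathbb E_k\Big[\frac{|\langle a,z\rangle|}{\sigma_{k/d}\sqrt d}\,L(\eta'u(z))\Big].\tag{6}
$$

Fix $t\in(0,1)$ and let $k=\lceil td\rceil$. The central limit theorem for sampling without replacement (Hájek, 1960) gives $\langle a,z\rangle/(\sigma_{k/d}\sqrt d)\Rightarrow G$. The limit is continuous, so the distribution functions converge uniformly. Hence
$$
\Big(\frac{|\langle a,z\rangle|}{\sigma_{k/d}\sqrt d},\ u(z)\Big)\Rightarrow\big(|G|,\,Q(|G|)\big).
$$
The map $(y,u)\mapsto yL(\eta'u)$ is nonnegative and almost surely continuous at this limit. The expectation in (6) therefore has lower limit at least $\mathbb E[|G|\,L(\eta'Q(|G|))]=\tilde L(\eta')$.

Writing the sum in (6) as an integral over $t$ and applying Fatou's lemma gives the lower limit $B_p\tilde L(\eta')$. Letting $\eta'\downarrow\eta$ completes the proof. ∎
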